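# Recovering the whole density ridge from second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Subspace Constrained Mean Shift (SCMS) algorithm uses the gradient and Hessian of a density at the current point, and it can miss parts of a ridge. Qiao and Polonik recover the whole ridge by using derivatives up to order four. We ask whether the higher derivatives are needed. For an autonomous flow, the least possible order is three. For a memoryless iteration that cycles through several update formulas, order two suffices, and we determine the shortest cycle. It has three steps for filaments, in every ambient dimension $d$, and $d+1$ steps for ridges of dimension $k\ge2$. The resulting algorithms converge geometrically and recover a regular estimated ridge exactly. For filaments and hypersurfaces, we also show that SCMS with randomly signed steps recovers a dense subset of the ridge of a Gaussian kernel estimate, at any bandwidth.

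## 1 Introduction

A ridge of a density is a low-dimensional set on which the density is maximal in its directions of strongest concavity. Ridges come from image analysis (Eberly, 1996) and serve as models for vessels, faults and filaments of galaxies. Their estimation by kernel methods has been studied by Genovese et al. (2014) and Chen et al. (2015), among others.

The usual tool for computing a ridge is the SCMS algorithm of Ozertem and Erdogmus (2011). Zhang and Chen (2023) proved its linear convergence under a restriction on the third derivatives. Qiao and Polonik (2021) found that in general it can miss part of the ridge, and Qiao (2026) identified its actual target, the *stable ridge*. To obtain the full ridge, Qiao and Polonik climb a ridgeness function. Their first algorithm needs fourth derivatives of the density. Their second needs a $d$-dimensional numerical integration at each step.

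This leaves open whether SCMS fails because it has too little information or because it uses that information badly. *Can an algorithm find the whole ridge if it sees only the derivatives up to order two at its current position?* We obtain three answers.

1. No autonomous flow can, for any ridge dimension (Theorem 5).
2. A periodic iteration can. The least period is **3 for filaments** and **$d+1$ for all other ridges** (Theorem 6). This is our main result.
3. For filaments and hypersurfaces, changing the signs of the SCMS steps is enough away from an exceptional set. For kernel estimates, this set is almost surely nowhere dense in the ridge. In all other dimensions, changing signs can fail (Theorems 9 and 10).

The statistical guarantee for our periodic algorithms requires $nh^{d+6}/\log n\to\infty$. The exponent is $d+12$ in the guarantee for the discrete algorithms of Qiao and Polonik, and $d+8$ in Qiao's guarantee for the stable ridge. Unlike those conditions, ours admits the bandwidth that balances bias and stochastic error.

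Several ingredients come from other fields. Degree obstructions to stationary feedback, and their removal by periodic feedback, are classical in control theory (Brockett, 1983; Coron, 1992). Steps of opposite signs are used for indefinite linear systems (de Boor and Rice, 1982) and min-max problems (Shugart and Altschuler, 2025). Our random signs combine stabilization by multiplicative noise (Khasminskii, 2012) with the martingale idea behind the walk on spheres (Muller, 1956).

The closest work on periods is Feiling et al. (2020). They imitate a gradient step by a cycle of moves depending on the values of a scalar objective, and show that their schemes need at least $d+1$ moves. Our Algorithm 2 is a scheme of this kind. Our lower bound covers rules that see the whole gradient and Hessian and need not imitate a gradient step. The filament case shows that this additional information can beat $d+1$.

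Section 2 describes the class of rules and our algorithms. Section 3 states the results, and Section 4 develops the linear model behind them. Examples are in Appendix A and proofs in Appendix B.

## 2 Extraction of ridges from second-order information

### 2.1 Definition

Fix $1\le k\le d-1$ and put $m=d-k$. Unless stated otherwise, functions are positive and $C^3$ on the region considered. They need not integrate to one, since locally they agree with densities.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\nabla^2f$, with orthonormal eigenvectors $V_1,\dots,V_d$. Write
$$V_\perp=[V_{k+1},\dots,V_d],\qquad \Pi=V_\perp V_\perp^\top,\qquad \xi=\Pi\nabla f,\qquad \eta=-\tfrac12\|\xi\|^2 .$$
Here $\eta$ is the ridgeness function of Qiao and Polonik. A superscript, as in $\xi^g$, indicates the underlying function.

**Definition 1.** Let $\Omega(f)=\{x:\lambda_{k+1}(x)<\min(0,\lambda_k(x))\}$ and
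$$\mathrm{Ridge}(f)=\{x\in\Omega(f):\xi(x)=0\}.$$
At a ridge point, put
$$L=V_\perp^\top\nabla\xi\in\mathbb R^{m\times d},\qquad J=LV_\perp\in\mathbb R^{m\times m}.$$
The point is *regular* if $L$ has rank $m$.

Ridges with $k=1$ are called filaments. For an iid sample $X_1,\dots,X_n$, we use the estimator $\hat f(x)=(nh^d)^{-1}\sum_iK((X_i-x)/h)$ with the Gaussian kernel $K$.

### 2.2 Why SCMS can fail

With a constant step size, SCMS is the iteration $x_j=x_{j-1}+a\,\xi(x_{j-1})$. Near a ridge point, a step multiplies the residual $V_\perp^\top\xi$ by approximately $I+aJ$. If the third derivatives of $f$ vanish, then $J=\mathrm{diag}(\lambda_{k+1},\dots,\lambda_d)$ and small steps contract. In general, third derivatives can give $J$ a positive eigenvalue. Appendix A shows that in the plane this happens on every ridge component, under the assumptions of Qiao and Polonik.

### 2.3 Second-order rules

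An algorithm that stores earlier Hessians can approximate third derivatives by differences. We therefore consider algorithms that, like SCMS, carry only their position from one step to the next.

The *$r$-jet* of $f$ at $x$ consists of $x$ and the derivatives of $f$ at $x$ of orders $0,\dots,r$. Write $z^f(x)$ for the 2-jet. Let $\mathcal Z$ be the open set of all 2-jets with $f(x)>0$ and $x\in\Omega(f)$.

**Definition 2.** A *second-order rule of period $p$* is a list of continuous $\mathbb R^d$-valued functions $G_1(z,v),\dots,G_p(z,v)$, defined for $z\in\mathcal Z$ and $v$ in the range of $\Pi$. Each $G_i(z,\cdot)$ is positively homogeneous of degree one and $C^1$ away from zero. With step size $a>0$ and indices modulo $p$, the rule generates
$$x_j=x_{j-1}+a\,G_j\big(z^f(x_{j-1}),\,\xi^f(x_{j-1})\big).\tag{2.1}$$

Every $C^1$ function of the 2-jet that vanishes when $\xi=0$ has the form $G(z,\xi)$. To see this, integrate its derivative along the segment from $\nabla f-\xi$ to $\nabla f$. So the definition includes SCMS and all its smooth preconditioned or Newton-type variants. It also allows norms of $\xi$.

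**Definition 3.** A ridge point $x_*$ *attracts* if there are $C$ and $q<1$ such that every sequence started close enough to $x_*$ converges to a ridge point $x_\infty$, with
$$\|x_j-x_\infty\|\le Cq^j\|x_0-x_*\|.$$
A rule is *complete* if the following holds for every compact set of 3-jets of regular ridge points. There is $a_0>0$ such that, for $0<a\le a_0$, every ridge point whose 3-jet lies in the set attracts.

The uniformity of $a_0$ means that the step size need not be retuned when $f$ is slightly perturbed, for instance by estimation.

### 2.4 Algorithms

In applications, $f$ is replaced by $\hat f$. All quantities are evaluated anew at the current point in each step.

**Algorithm 1** (period 3, for $k=1$). Let $r=\{\xi^\top(\lambda_1I-\nabla^2f)\xi\}^{1/2}$. Repeat the three steps
$$x\leftarrow x+a\,\xi,\qquad x\leftarrow x+a\,(r\nabla f-\xi),\qquad x\leftarrow x-a\,r\nabla f .$$

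**Algorithm 2** (period $d+1$, for any $k$). Let $e_1,\dots,e_d$ be the coordinate vectors, and set $e_0=e_{d+1}=0$. Repeat the steps
$$x\leftarrow x+a\,\|\xi\|\,(e_i-e_{i-1}),\qquad i=1,\dots,d+1 .$$

**Algorithm 3** (SCMS with random signs). With independent fair signs $\sigma_j$, iterate
$$x_j=x_{j-1}+a\,\sigma_j\,\xi(x_{j-1}).$$
Where $\lambda_k=\lambda_{k+1}$, use any measurable choice of $\Pi$. Discard the sequence if it leaves $[0,1]^d$. Output its limit if that lies in $\Omega(f)\cap(0,1)^d$.

A step of any of these algorithms costs one gradient, one Hessian and one eigendecomposition, as in SCMS.

## 3 Main results

### 3.1 Assumptions and a technical lemma

The following assumptions are used only in Theorem 7 and Corollary 8.

**(A1)** $f$ is positive and $C^3$ on a neighborhood of $[0,1]^d$.

**(A2)** $R=\mathrm{Ridge}(f)\cap[0,1]^d$ is a nonempty compact subset of $(0,1)^d$.

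**(A3)** Every point of $R$ is regular.

We write $R^\delta$ for the open $\delta$-neighborhood of $R$ and $d_H$ for the Hausdorff distance. The norms $\|\cdot\|_{C^r}$ are taken over the cube.

The special role of filaments comes from a symmetry of $J$. Subscripts on $f$ below denote derivatives in the fixed directions $V_1,\dots,V_d$.

**Lemma 4.** At a ridge point, $\nabla\xi=V_\perp L$, and for $i>k$ and $1\le l\le d$,
$$V_i^\top\nabla\xi\,V_l=\lambda_i\delta_{il}-\sum_{b\le k}\frac{f_b\,f_{bil}}{\lambda_b-\lambda_i}.\tag{3.1}$$
If $k=1$, then $J$ is self-adjoint for the inner product $\langle u,v\rangle=u^\top\Delta v$, where $\Delta=\mathrm{diag}(\lambda_1-\lambda_i)_{i>1}$.

### 3.2 The least order and the least period

We begin in continuous time. Say that a flow *captures* a ridge point $x_*$ of a cubic polynomial $f$ if two conditions hold. First, $x_*$ is an equilibrium. Second, for all cubics $g$ near $f$ and all starting points $x$ near $x_*$, the trajectory converges to a point of $\mathrm{Ridge}(g)$, uniformly in $(g,x)$.

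**Theorem 5.** For every locally Lipschitz $F:\mathcal Z\to\mathbb R^d$, some cubic has a regular ridge point that the flow $\dot x=F(z^f(x))$ does not capture. The flow $\dot x=\nabla\eta(x)$, which uses third derivatives, captures every such point.

**Theorem 6.** The least period of a complete second-order rule is
$$3\quad\text{if }k=1,\qquad\qquad d+1\quad\text{if }2\le k\le d-1 .$$
These periods are attained by Algorithms 1 and 2.

### 3.3 Convergence results

The next theorem gives a guarantee of the form introduced by Qiao and Polonik: every ridge point is reached from a level set of the ridgeness function.

**Theorem 7.** Assume (A1)–(A3), and consider Algorithm 1 (if $k=1$) or Algorithm 2. For every sufficiently small $a$, there are $\delta,\beta,\epsilon_0,C>0$ and $q<1$ with the following properties. Let $\|g-f\|_{C^3}\le\beta$ and $R_g=\mathrm{Ridge}(g)\cap R^\delta$, and run the algorithm on $g$.

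(i) If $x_0\in R^\delta$ and $\eta^g(x_0)\ge-\epsilon_0$, the sequence has a limit $\pi(x_0)\in R_g$, and
$$\|x_j-\pi(x_0)\|\le Cq^j\|\xi^g(x_0)\|.\tag{3.2}$$

(ii) For every $0<\epsilon\le\epsilon_0$, we have $R_g=\{\pi(x):x\in R^\delta,\ \eta^g(x)=-\epsilon\}$.

(iii) $d_H(R_g,R)\le C\|g-f\|_{C^2}$.

Qiao and Polonik assume in addition that $\lambda_k>\lambda_{k+1}$ on the cube and that $\lambda_{k+1}\ne0$ at the zeros of $\xi$. In that case compactness shows that, for small $\beta$, the set $R_g$ is the entire ridge of $g$ in the cube.

**Corollary 8.** Suppose also that $f$ is the sampling density and has bounded continuous derivatives up to order four. Let $h\to0$ and $nh^{d+6}/\log n\to\infty$. For every $B>0$ and all large $n$, with probability at least $1-n^{-B}$, Theorem 7 applies to $g=\hat f$, and
$$d_H(R_{\hat f},R)\le C_B\Big\{\Big(\frac{\log n}{nh^{d+4}}\Big)^{1/2}+h^2\Big\}.$$

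This is the rate of the plug-in estimator (Genovese et al., 2014). The choice $h\asymp(\log n/n)^{1/(d+8)}$ is allowed and gives $(\log n/n)^{2/(d+8)}$. By (3.2), this accuracy is reached in $O(\log n)$ steps.

### 3.4 Changing the signs in SCMS

**Theorem 9.**

(i) Let $f$ be $C^2$, and let $k$, $a$ and $x_0\in[0,1]^d$ be arbitrary. Almost surely, Algorithm 3 either leaves the cube or converges with $\xi(x_j)\to0$. In particular, every output is a ridge point.

(ii) Let $k\in\{1,d-1\}$, and let $x_*\in(0,1)^d$ be a ridge point with $\det J\ne0$. Suppose that $aJ$ has spectral radius at most one. For every neighborhood $U$ of $x_*$, the probability that Algorithm 3 converges geometrically to a ridge point in $U$ tends to one as $x_0\to x_*$. If the signs alternate deterministically, then $x_*$ attracts.

(iii) Let $2\le k\le d-2$. There are a cubic $f$ and a ridge point $x_*$ with $\det J\neq0$ that have the following property. For all $0<a'\le a''$, there is a neighborhood $U$ of $x_*$ such that, for almost every $x_0\in U$, no sequence
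$$x_j=x_{j-1}+a_j\xi(x_{j-1}),\qquad a'\le|a_j|\le a'',$$
stays in $U$ and converges to a ridge point.

By (i), Algorithm 3 does not converge to non-global maxima of $\eta$, so it needs no threshold for removing them. At a regular point, the condition $\det J\ne0$ in (ii) says that the ridge is transversal to the trailing eigenspace. For kernel estimates, this holds almost everywhere on the ridge.

**Theorem 10.** Let $k\in\{1,d-1\}$, $h>0$ and $n\ge\binom{d+4}{4}$, and let the sample come from any Lebesgue density. Perform a sequence of independent runs of Algorithm 3 on $\hat f$, drawing $(x_0,a)$ uniformly from $(0,1)^{d+1}$ for each run. Almost surely, the outputs form a dense subset of $\mathrm{Ridge}(\hat f)\cap(0,1)^d$.

## 4 The mathematical framework for second-order rules

### 4.1 What the 2-jet does not determine

Let $z_0$ be the 2-jet
$$x=0,\qquad f=1,\qquad\nabla f=e_1+\dots+e_k,\qquad\nabla^2f=-\mathrm{diag}(1,\dots,d).$$
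It is the jet of a ridge point, with $V_i=e_i$. Put $A=\mathrm{diag}(k,\dots,d-1)^{-1}V_\perp^\top$, and define
$$\mathcal L=\{AM:\ M\in\mathbb R^{d\times d}\text{ symmetric}\}\ \text{ if }k=1,\qquad \mathcal L=\mathbb R^{m\times d}\ \text{ if }k\ge2 .$$

**Lemma 11.** There are cubics $f_L$, depending continuously on $L\in\mathcal L$, such that $f_L$ has 2-jet $z_0$ and $V_\perp^\top\nabla\xi^{f_L}(0)=L$.

So for $k\ge2$ a rule has no information about $L$. For $k=1$ it knows only the symmetry in Lemma 4.

### 4.2 The linear model

Fix a rule and a ridge point $x_*$, and evaluate $V_\perp$ and $L$ there. For $\psi\in\mathbb R^m$, put $F_i(\psi)=G_i(z^f(x_*),V_\perp\psi)$. The *linear model* is the iteration
$$\psi_j=\psi_{j-1}+aLF_j(\psi_{j-1}).\tag{4.1}$$

**Lemma 12.** Suppose that $g_n\to f$ in $C^3$ near $x_*$, that $x_0^n\to x_*$, and that $\xi^{g_n}(x_0^n)/t_n\to V_\perp\psi_0$ for some positive $t_n\to0$. Then, for each $j$, the iterates generated by $g_n$ satisfy $x_j^n\to x_*$ and $\xi^{g_n}(x_j^n)/t_n\to V_\perp\psi_j$.

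**Lemma 13.** Suppose that $N(\psi_p)\le\theta N(\psi_0)$ for all $\psi_0$, where $N$ is a norm and $\theta<1$. Let $U$ be a neighborhood of $x_*$. For $g$ close enough to $f$ in $C^3(U)$ and $x_0$ close enough to $x_*$, the sequence converges to a point $\pi(x_0)\in\mathrm{Ridge}(g)\cap U$, and (3.2) holds with uniform constants. In particular, $x_*$ attracts.

### 4.3 The effect of one cycle

Write
$$\psi_p=\psi_0+aLw,\qquad w=\sum_{i=1}^pF_i(\psi_{i-1}).$$
Let $s_0=0$ and $s_i=F_1+\dots+F_i$. If $s_p\equiv0$, substituting $\psi_i=\psi_0+aLs_i(\psi_0)+o(a)$ gives
$$w=a\,w'(L)+o(a),\qquad w'(L)=\sum_{i=0}^{p-1}(\nabla s_{i+1}-\nabla s_i)\,L\,s_i .\tag{4.2}$$
Here $s_i$ and $\nabla s_i$ are evaluated at $\psi_0\ne0$, and the remainder is uniform for bounded $L$. Both halves of Theorem 6 use the identity
$$\sum_{i=0}^{p-1}(c_{i+1}-c_i)^\top c_i=-\frac12\sum_{i=0}^{p-1}\|c_{i+1}-c_i\|^2\qquad\text{when }c_0=c_p=0 .\tag{4.3}$$

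## 5 Discussion

The lower bounds apply to the classes we have defined. They do not cover algorithms with memory, and Theorem 6 does not cover updates outside Definition 2 or convergence slower than geometric. The guarantees for Algorithms 1 and 2 are local, like those of Qiao and Polonik. Theorem 9(i) is global, but it does not bound the proportion of discarded runs. We have not compared the algorithms numerically.

For $2\le k\le d-2$, it remains open whether independent random updates in directions other than $\pm\xi$ can replace the periodic schedule.

## Appendix A. More details on SCMS in the plane

**The example of Qiao and Polonik.** Let $f(u,v)=c(1-u^2)v+c'$ with $c,c'>0$. On the ridge $\{u=0,\ v>0\}$ we have $\lambda_1=0$, $\lambda_2=-2cv$, $f_1=c$ and $f_{122}=-2c$. Formula (3.1) gives $J=c(1-2v^2)/v$. This is positive exactly for $v<1/\sqrt2$, which is the segment that SCMS misses. To first order, an SCMS step there multiplies the residual by $1+aJ$. Two steps of opposite signs multiply it by $1-a^2J^2$.

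**Failure on every component.** Let $d=2$, assume (A1)–(A3), and suppose that $\lambda_1>\lambda_2$ on the square. Then $V_2$ can be chosen continuously on the square, so it has winding number zero along any closed curve. Each component of $R$ is a simple closed curve with normal field $L^\top$, which has winding number one. Hence $V_2$ is a positive multiple of $L^\top$ somewhere on the curve. It follows that $J=LV_2>0$ on an arc, and this arc repels SCMS.

## Appendix B. Proofs

Constants $C$ may change from line to line.

**Proof of Lemma 4.** By the perturbation formula for spectral projections (Kato, 1995), the derivative of $\Pi$ in direction $V_l$ is
$$\sum_{b\le k<i}\frac{f_{bil}}{\lambda_i-\lambda_b}\,(V_iV_b^\top+V_bV_i^\top).$$
Apply this to $\nabla f=\sum_{b\le k}f_bV_b$ and add $\Pi\nabla^2f\,V_l$. The result lies in the range of $V_\perp$ and has the coordinates (3.1). For $k=1$, we obtain $(\Delta J)_{il}=(\lambda_1-\lambda_i)\lambda_i\delta_{il}-f_1f_{1il}$, which is symmetric. ∎

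**Proof of Lemma 11.** Index the rows of $L$ by $i>k$. At $z_0$, formula (3.1) reads
$$L_{il}=-i\,\delta_{il}-\sum_{b\le k}\frac{f_{bil}}{i-b}.$$
This is affine in the third derivatives, so it suffices to show that its image contains $\mathcal L$. The columns $l\le k$ and the columns $l>k$ involve disjoint sets of third derivatives.

For $b,l\le k$, set $f_{bil}=0$ unless $b=1$ or $l=1$. We can prescribe $L_{il}$ for $2\le l\le k$ by choosing $f_{1il}$, and then prescribe $L_{i1}$ by choosing $f_{1i1}$.

Now let $l>k$. If $k=1$, the numbers $f_{1il}$ make $((i-1)L_{il})_{i,l>1}$ an arbitrary symmetric matrix. If $k\ge2$, we prescribe $L_{ii}$ by $f_{1ii}$. For $i\ne l$, we prescribe the pair $(L_{il},L_{li})$ by $(f_{1il},f_{2il})$. This is possible because $(i-1)(l-2)\neq(i-2)(l-1)$. ∎

**Proof of Lemma 12.** Suppose that the assertion holds for $j-1$. By homogeneity and continuity of $G_j$,
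$$(x_j^n-x_{j-1}^n)/t_n\to aF_j(\psi_{j-1}).$$
On the segment joining these two points, $\nabla\xi^{g_n}$ converges uniformly to $V_\perp L$. Integrating along the segment gives the assertion for $j$. ∎

**Proof of Lemma 13.** Put $N^g(x)=N(V_\perp^\top\xi^g(x))$. For $(g,x)$ near $(f,x_*)$, this is comparable to $\|\xi^g(x)\|$, since $\Pi^g(x)$ is close to $V_\perp V_\perp^\top$.

Fix $\theta'\in(\theta,1)$. We claim that $N^g(x_p)\le\theta'N^g(x_0)$ for all $(g,x_0)$ in a neighborhood of $(f,x_*)$. Otherwise there are counterexamples $(g_n,x_0^n)\to(f,x_*)$. Zeros of $\xi^{g_n}$ are fixed points, so $t_n=\|\xi^{g_n}(x_0^n)\|>0$. Along a subsequence, $\xi^{g_n}(x_0^n)/t_n$ converges to a unit vector $V_\perp\psi_0$. Lemma 12 then gives $N(\psi_p)\ge\theta'N(\psi_0)$, a contradiction.

Each step has length at most $C\|\xi^g\|$, and so increases $\|\xi^g\|$ by at most a bounded factor. Hence, while the sequence remains near $x_*$, both the $j$th residual and the $j$th step have size at most $C\theta'^{\,j/p}\|\xi^g(x_0)\|$. The sum of these bounds tends to zero as $(g,x_0)\to(f,x_*)$. So the sequence remains near $x_*$, converges to a zero of $\xi^g$, and satisfies (3.2). ∎

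**Proof of Theorem 5.** For a unit vector $u$, let $H_u=I-2uu^\top$. We regard $u$ as a point of the projective space $\mathbb{RP}^{d-1}$. The cubic $f_{AH_u}$ of Lemma 11 has a regular ridge point at $0$. Suppose that the flow of $F$ captures this point for every $u$.

Put $g_{u,\epsilon}(x)=f_{AH_u}(x)+\epsilon\,e_d^\top x$. Its 2-jet $z_\epsilon$ at the origin does not depend on $u$. Uniformly in $u$,
$$e_d^\top\xi^{g_{u,\epsilon}}(x)=\epsilon+\frac{(H_ue_d)^\top x}{d-1}+O(\|x\|^2+\epsilon\|x\|).\tag{B.1}$$
Let $\gamma_{u,\epsilon}(t)$ be the trajectory for $g_{u,\epsilon}$ that starts at $0$. By compactness, for small $\epsilon\ge0$ these trajectories converge uniformly to ridge points $\pi(u,\epsilon)$. Thus $\pi$ is continuous, and $\pi(u,0)=0$.

Fix a small $\epsilon>0$. The origin is not a ridge point of $g_{u,\epsilon}$, so the trajectory is neither constant nor periodic. By uniqueness of solutions, $F(z_\epsilon)\ne0$ and $\gamma_{u,\epsilon}(t)\ne0$ for all $t>0$. Therefore
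$$u\mapsto\gamma_{u,\epsilon}(t)/\|\gamma_{u,\epsilon}(t)\|,\qquad 0<t<\infty,$$
extends to a homotopy from the constant map $F(z_\epsilon)/\|F(z_\epsilon)\|$ to $\pi/\|\pi\|$.

Since $\pi(u,\epsilon)$ is small, (B.1) shows that it is never a positive multiple of $H_ue_d$. So $\pi/\|\pi\|$ is homotopic to the map $u\mapsto-H_ue_d$ from $\mathbb{RP}^{d-1}$ to $S^{d-1}$. Under this map, the only preimage of $e_d$ is the point $\pm e_d$, where the derivative is invertible. Its degree modulo 2 is therefore one. This degree is a homotopy invariant (Milnor, 1965, §4) and is zero for a constant map, a contradiction.

For the last assertion, note that $\nabla\eta=-\nabla\xi^\top\xi$. By regularity, $c\|\xi^g\|\le\|\nabla\eta^g\|\le C\|\xi^g\|$ near $(f,x_*)$, for some $c>0$. Along the flow, $d\eta^g/dt=\|\nabla\eta^g\|^2$. Hence the residual and the speed are at most $Ce^{-c^2t}\|\xi^g(x)\|$. Nearby trajectories thus stay near $x_*$ and converge uniformly to ridge points. ∎

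**Proof of Theorem 6: upper bounds.** Both algorithms have $s_p\equiv0$. We show that $\langle\psi_0,Lw'(L)\rangle<0$ at every regular ridge point and for every unit $\psi_0$, in a suitable inner product.

For Algorithm 2, use the Euclidean inner product. Here $s_i(\psi)=\|\psi\|e_i$. With $c_i=\psi_0^\top Le_i$, equations (4.2) and (4.3) give
$$\psi_0^\top Lw'(L)=-\frac12\sum_{i=0}^d(c_{i+1}-c_i)^2 .$$
This is negative because $c_0=0$ and $L^\top\psi_0\ne0$.

For Algorithm 1, use the inner product of Lemma 4, with norm $|\cdot|$. Then $s_1(\psi)=V_\perp\psi$ and $s_2(\psi)=|\psi|\nabla f$. With $\ell=L\nabla f$, equation (4.2) gives
$$Lw'(L)=-J^2\psi_0+\langle\psi_0,J\psi_0\rangle\,\ell-\langle\psi_0,\ell\rangle\,\ell .$$
Since $J$ is self-adjoint and $\langle\psi_0,J\psi_0\rangle^2\le|J\psi_0|^2$,
$$\langle\psi_0,Lw'(L)\rangle\le-\tfrac12\big(|J\psi_0|^2+\langle\psi_0,\ell\rangle^2\big).$$
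The right side vanishes only if $\psi_0$ is orthogonal to $\ell$ and to the range of $J$. If $\nabla f\ne0$, then $\nabla f$ and the columns of $V_\perp$ span $\mathbb R^d$. So $\ell$ and the range of $J$ span the range of $L$, which is $\mathbb R^m$. If $\nabla f=0$, then $J$ is invertible by (3.1). In both cases the right side is negative.

Now let the 3-jet range over a compact set. The possible eigenbases and unit vectors also form a compact set, so the negative bound is uniform. The explicit formulas for the $s_i$ show that the remainder in (4.2) is uniform too. Hence there are $c,a_0>0$ such that, for $a\le a_0$, a cycle multiplies the squared norm by at most $1-ca^2$. Lemma 13 gives completeness. ∎

**Proof of Theorem 6: lower bounds.** Consider a complete rule and its linear model at $z_0$. Call a matrix $L\in\mathcal L$ of rank $m$ *bad* for the step size $a$ if
$$Lw\in[0,\infty)\,\psi_0\quad\text{for some }\psi_0\ne0 .$$
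In that case homogeneity gives $\|\psi_{jp}\|\ge\|\psi_0\|$ for all $j$.

If $L$ is bad, the origin does not attract for $f_L$. Indeed, choose $v$ with $Lv=\psi_0$ and start at $x_0^n=t_nv$. Attraction would give $\|\xi(x_j^n)\|\le Cq^jt_n$, and Lemma 12 would give $\psi_j\to0$. Completeness and Lemma 11 therefore imply:

$(*)$ *A compact set of rank-$m$ matrices in $\mathcal L$ contains no bad matrix once $a$ is small enough.*

For distinct unit vectors $v$ and $e$, let $H(v,e)$ be the reflection that interchanges them. It is symmetric and depends continuously on $v\neq e$.

*Step 1: $s_p\equiv0$.* Suppose that $s=s_p(\psi_0)\ne0$. Choose $e\in\{e_1,-e_1\}$ and a closed spherical cap $D$, centered at $s/\|s\|$, that does not contain $e$. For $v\in D$, put $L_v=AH(v,e)\in\mathcal L$. This matrix has rank $m$, and $L_vv=0$.

As $a\to0$, we have $w(L_v)\to s$ uniformly. So for small $a$, the map $v\mapsto w(L_v)/\|w(L_v)\|$ sends $D$ continuously into itself. By Brouwer's theorem it has a fixed point. There $L_vw=0$, contradicting $(*)$.

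*Step 2: $p\ge3$.* If $p=1$, Step 1 gives $F_1\equiv0$, and every $L$ of rank $m$ is bad. If $p=2$, it gives $F_2=-F_1$. Fix $\psi_0\ne0$. Some matrix $L=AH(v,\pm e_1)$ satisfies $LF_1(\psi_0)=0$. Then $\psi_1=\psi_0$ and $w=0$ for every $a$, again contradicting $(*)$. This settles the case $k=1$.

From now on, let $k\ge2$ and suppose that $p\le d$. The space
$$\mathcal E(\psi)=\mathrm{span}\{s_1(\psi),\dots,s_{p-1}(\psi)\}$$
has dimension at most $d-1$. Let $O\subset\mathbb R^m\setminus\{0\}$ be an open ball on which this dimension takes its maximal value.

*Step 3: $\mathcal E$ is constant on $O$.* Fix $\psi_0\in O$ and a unit vector $y\perp\mathcal E(\psi_0)$. Put $c_i=\nabla s_i(\psi_0)^\top y$, so that $c_0=c_p=0$. We show that all $c_i$ vanish. Suppose that they do not.

Since the rank is constant on $O$, any relation $\sum_i\alpha_is_i(\psi_0)=0$ extends locally to a relation $\sum_i\alpha_i(\psi)s_i(\psi)=0$ with continuous coefficients. We also have
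$$y^\top s_i(\psi)=c_i^\top(\psi-\psi_0)+o(\|\psi-\psi_0\|).$$
Together these give $\sum_i\alpha_ic_i=0$. Hence some matrix $\Gamma$ satisfies $\Gamma s_i(\psi_0)=c_i$ for all $i$. By (4.2) and (4.3),
$$y^\top w'(\Gamma)=-\frac12\sum_i\|c_{i+1}-c_i\|^2\ne0 .$$

So the linear functional $L\mapsto y^\top w'(L)$ is nonzero. Since $m\le d-1$, we can choose $L_0$ that has rank $m$ on $y^\perp$ and for which $w_0=w'(L_0)$ satisfies $y^\top w_0\ne0$. For $b\in\mathbb R^m$, the matrix $L_b=L_0+by^\top$ has rank $m$. Moreover $w'(L_b)=w_0$, because $y\perp\mathcal E(\psi_0)$. As $a\to0$, the continuous maps
$$b\mapsto b-\frac{L_b\,w(L_b)}{a\,y^\top w_0}$$
therefore converge locally uniformly to the constant $-L_0w_0/(y^\top w_0)$. For small $a$, they have a fixed point in the closed unit ball around this constant. There $L_bw=0$, contradicting $(*)$.

Thus, throughout $O$, all partial derivatives of the $s_i$ lie in $\mathcal E$. Locally, let the columns of $S$ be a basis of $\mathcal E$ chosen among the $s_i$, and let $P$ be the orthogonal projection onto $\mathcal E$. A partial derivative $\partial P$ equals $(I-P)(\partial S)(S^\top S)^{-1}S^\top$ plus its transpose, which is zero. So $\mathcal E$ is constant on $O$.

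*Step 4: the contradiction.* Fix $\psi_0\in O$ and a unit vector $y\perp\mathcal E$. Let $D$ be the closed hemisphere $\{v\in S^{d-1}:y^\top v\ge0\}$. Choose $L_*$ of rank $m$ with $L_*y=-\psi_0$, and put $L_v=L_*H(v,-y)$ for $v\in D$. Then $L_vv=\psi_0$.

For small $a$ and all $v\in D$, the points $\psi_0,\dots,\psi_{p-1}$ lie in $O$. Hence $w(L_v)\in\mathcal E\subset y^\perp$. If $w(L_v)=0$ for some $v$, then $L_v$ is bad. Otherwise $v\mapsto w(L_v)/\|w(L_v)\|$ maps $D$ continuously into itself. At a fixed point we have $L_vw=\|w\|\psi_0$, so $L_v$ is bad. Both cases contradict $(*)$, and hence $p\ge d+1$. ∎

**Proof of Theorem 7.** The 3-jets of $f$ along $R$ form a compact set. By the upper bound argument for Theorem 6, Lemma 13 applies at every point of $R$ when $a$ is small. A finite cover gives $\delta$ and $\beta$ such that (3.2) holds for all $x_0\in R^\delta$, with limit in $\mathrm{Ridge}(g)\cap[0,1]^d$. The map $\pi$ is continuous, being a uniform limit of continuous maps.

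Taking $g=f$ gives the first of the following bounds on $R^\delta$. The second follows from the eigenvalue gap near $R$:
$$\mathrm{dist}(x,R)\le C\|\xi^f(x)\|,\qquad\|\xi^g(x)-\xi^f(x)\|\le C\|g-f\|_{C^2}.$$
For small $\beta$ and $\epsilon_0$, the starting points in (i) and their limits therefore lie in $R^{\delta/2}$. This proves (i). For (iii), apply the two bounds at the points of $R_g$, and apply (3.2) at the points of $R$.

For (ii), let $x_*\in R_g$. Let the columns of $T$ be an orthonormal basis of $\ker\nabla\xi^g(x_*)$. Obtain $V(x)$ by applying Gram–Schmidt to $\Pi^g(x)V_\perp^g(x_*)$, and define
$$\Theta(x)=\big(T^\top(x-x_*),\ V(x)^\top\xi^g(x)\big)\in\mathbb R^k\times\mathbb R^m .$$
The second component has norm $\|\xi^g(x)\|$.

The matrix $\nabla\xi^g$ is within $C\beta$ of $\nabla\xi^f$. The latter is uniformly continuous near $R$, and its $m$th singular value is bounded below on $R$. For small $\beta$, the inverse function theorem thus gives $\rho,\rho'>0$, independent of $g$ and $x_*$, with two properties. The map $\Theta$ is a diffeomorphism on the ball $B(x_*,\rho)\subset R^\delta$. The image of $B(x_*,\rho/2)$ contains all $(t,\psi)$ with $\|t\|,\|\psi\|\le\rho'$.

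Fix a unit vector $e\in\mathbb R^m$ and put $y(t)=\Theta^{-1}(t,\sqrt{2\epsilon}\,e)$ for $\|t\|\le\rho'$. Then $\eta^g(y(t))=-\epsilon$. For small $\epsilon_0$, (3.2) gives $\|y(t)-\pi(y(t))\|\le\min(\rho',\rho/2)$. By Brouwer's theorem, the map
$$t\mapsto T^\top\big(y(t)-\pi(y(t))\big)=t-T^\top\big(\pi(y(t))-x_*\big)$$
has a fixed point. There $\Theta(\pi(y(t)))=0$, so $\pi(y(t))=x_*$. ∎

**Proof of Corollary 8.** We use the standard uniform bound for derivatives of kernel estimators (Giné and Guillou, 2002; see also Qiao and Polonik, 2021, Appendix B). Under our assumptions, for large $n$ and with probability at least $1-n^{-B}$,
$$\sup_{[0,1]^d}|\partial^\alpha\hat f-\partial^\alpha f|\le C_B\Big\{\Big(\frac{\log n}{nh^{d+2|\alpha|}}\Big)^{1/2}+h^{\min(2,\,4-|\alpha|)}\Big\},\qquad|\alpha|\le3 .$$
The right side tends to zero, so Theorem 7 applies. Its part (iii) gives the rate. ∎

**Proof of Theorem 9.** (i) Let $\tau$ be the exit time from the cube. Since $\|\xi\|\le\|\nabla f\|$, the stopped sequence $x_{\min(j,\tau)}$ is a bounded martingale, so it converges almost surely. On $\{\tau=\infty\}$, its increments have length $a\|\xi(x_j)\|$ and tend to zero. As $\xi$ is continuous on $\Omega(f)$, a limit in $\Omega(f)$ is a ridge point.

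(ii) The matrix $J$ is diagonalizable over $\mathbb R$. This follows from Lemma 4 if $k=1$, and is trivial if $m=1$. Its eigenvalues satisfy $0<a|\mu_i|\le1$. With alternating signs, a cycle of the linear model is $I-a^2J^2$. This contracts the Euclidean norm of the coordinates in an eigenbasis, so Lemma 13 applies.

For random signs, put $\psi(x)=V_\perp(x_*)^\top\xi(x)$. Let $\psi^{(i)}$ be its coordinates in the eigenbasis, and define $W(x)=\sum_i|\psi^{(i)}(x)|^{1/2}$. As $x\to x_*$,
$$\psi(x\pm a\xi(x))=(I\pm aJ)\psi(x)+o(\|\psi(x)\|).$$
The square root is subadditive, and $\frac12(\sqrt{1+t}+\sqrt{1-t})<1$ for $0<|t|\le1$. So there are $q<1$ and a closed ball in $U\cap\Omega(f)\cap(0,1)^d$, centered at $x_*$, on which
$$\mathbb E[W(x_{j+1})\mid x_j]\le qW(x_j).$$

Let $\tau$ now be the exit time from this ball. Fix $q'\in(q,1)$ and put $Z=\sum_{j<\tau}q'^{-j}W(x_j)$. Then $\mathbb EZ\le CW(x_0)$, so $Z\to0$ in probability as $x_0\to x_*$. For $j<\tau$,
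$$\|x_{j+1}-x_j\|=a\|\xi(x_j)\|\le CW(x_j)^2\le CZ^2q'^{\,2j}.$$
When $Z$ and $\|x_0-x_*\|$ are small, the sequence therefore never leaves the ball and converges geometrically to a zero of $\xi$.

(iii) Apply Lemma 11 in $\mathbb R^4$ with ridge dimension two. It gives a cubic $f_0$ for which $J$ at the origin is a rotation by a right angle. Define
$$f(y,t,u)=f_0(y)-\tfrac12\|t\|^2-2\|u\|^2,\qquad(y,t,u)\in\mathbb R^4\times\mathbb R^{k-2}\times\mathbb R^{m-2}.$$
The Hessian is block diagonal, and near the origin $\xi^f=(\xi^{f_0}(y),0,-4u)$. So the origin is a ridge point with $\det J\ne0$. Uniformly for $|a|\le a''$, as $y\to0$,
$$\big\|\xi^{f_0}\big(y+a\xi^{f_0}(y)\big)\big\|=\big(\sqrt{1+a^2}+o(1)\big)\|\xi^{f_0}(y)\| .$$
Hence, in a small neighborhood $U$, no admissible step decreases $\|\xi^{f_0}(y)\|$. A sequence in $U$ can then converge to the ridge only if $\xi^{f_0}(y_0)=0$. These starting points form a submanifold of codimension two. ∎

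**Proof of Theorem 10.** Let $\mathcal X\subset(\mathbb R^d)^n$ consist of the samples that do not lie in the zero set of any nonzero polynomial of degree at most four. Since $n\ge\binom{d+4}4$, this set is open and has full measure.

We claim that the map
$$\Phi(x,X)=\big(\partial^\alpha\hat f(x)\big)_{1\le|\alpha|\le3}$$
is a submersion on $\mathbb R^d\times\mathcal X$. For fixed $x$, a nontrivial linear combination of its components equals $\sum_iQ(X_i)K((X_i-x)/h)$, where $Q$ is a nonzero polynomial of degree at most three. Its gradient in $X_i$ is $\tilde Q(X_i)K((X_i-x)/h)$, where $\tilde Q$ is a nonzero vector of polynomials of degree at most four. By the definition of $\mathcal X$, this cannot vanish for all $i$. The claim follows.

In the target space of $\Phi$, the conditions defining a ridge point describe a smooth submanifold $\Sigma$ of codimension $m$. For a fixed gradient and Hessian, $\det J$ is a polynomial in the third derivatives. Its value at zero is $\prod_{i>k}\lambda_i\ne0$. So $\{\det J=0\}$ is a null set in $\Sigma$. Since $\Phi$ is a submersion, the preimage of this set is null in the manifold $\Phi^{-1}(\Sigma)$, which has dimension $nd+k$.

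The fiber of the projection $\Phi^{-1}(\Sigma)\to\mathcal X$ over a sample is $\mathrm{Ridge}(\hat f)$. By Sard's theorem, almost every sample is a regular value, so its fiber is empty or a $k$-dimensional manifold. By Fubini's theorem, almost every such fiber meets $\{\det J=0\}$ in a null set. Hence, almost surely, the points with $\det J\neq0$ are dense in $\mathrm{Ridge}(\hat f)$.

Fix such a sample, and let $U$ be an open ball with rational center and radius that meets $\mathrm{Ridge}(\hat f)\cap(0,1)^d$. The intersection contains a point with $\det J\ne0$. By Theorem 9(ii), a run has positive probability of producing an output in $U$. Almost surely some run does so, simultaneously for all of these countably many balls. By Theorem 9(i), all outputs are ridge points. ∎
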